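\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Optimal Edgeworth Bounds\\ for Multivariate Neural Network Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output of a Gaussian-initialized fully connected network of width $n$, observed at finitely many inputs, follows a mixture of Gaussian laws. Celli showed that its Edgeworth expansion of order $4m-1$ has a total variation error of order $n^{-m}$, and that this rate is sharp. We give a short, self-contained proof of this theorem and of the underlying bounds for conditionally Gaussian vectors, correcting a factor $2$ in one of the latter. The $k$-th term of the expansion is a rescaled $k$-fold convolution of the first, so the upper bound is the tail of a geometric series. The lower bound comes from the positivity of the even-order Taylor remainders of the exponential. We use neither covariance interpolation nor cumulant estimates. The proof needs no smoothness of the activation, and no centering condition for the lower bound.

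\noindent{\bf Keywords:} Edgeworth expansion; Neural networks; Gaussian mixtures; Convolution powers; Total variation distance.

\noindent{\bf AMS classification:} 60E10, 60F05, 60G15, 68T07.
\end{abstract}

\section{Introduction}

A randomly initialized fully connected neural network becomes Gaussian when the width $n$ of its hidden layers tends to infinity \cite{Neal96}, and the speed of this convergence is now well understood \cite{BT24,Trev,FHMNP,CP25}. For finite $n$ the output is Gaussian only conditionally on the hidden layers. Its conditional covariance $A$ fluctuates on the scale $n^{-1/2}$ around the limiting covariance $K$.

Edgeworth expansions (see e.g.\ \cite{BR86}) account for such fluctuations by multiplying the Gaussian density by a combination of Hermite polynomials. For multivariate Gaussian scale mixtures, $L^1$ error bounds for expansions of this kind were obtained by Fujikoshi, Ulyanov and Shimizu \cite{FUS05}. For shallow networks the first correction appears in \cite{A19}.

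Recently, Celli \cite{C26} treated deep networks and every order: the expansion of order $4m-1$ is within $O(n^{-m})$ of the true law in total variation, and a matching lower bound holds when $\E[A]=K$. The proof, which builds on \cite{Trev,CP25}, applies Taylor's formula to the Gaussian density along the path $tA+(1-t)K$. It computes the derivatives along this path as sums of Hermite products, estimates these sums term by term, and imports the moments of $A-K$ from Hanin's cumulant analysis \cite{Han24}. Nica and Ortmann \cite{NO26} obtain the rate $n^{-2}$ for a closely related expansion, again by interpolation and by the estimates of \cite{Han24}.

The purpose of this note is to prove the main results of \cite{C26}, Theorems 1 and 3 there, without these tools. Three observations replace them.
\begin{enumerate}
\item Up to a dilation and a factor $k^k/k!$, the $k$-th term of the conditional expansion is the $k$-th convolution power of the first term. A single variance computation therefore bounds all the terms, and the remainder is the tail of a geometric series.
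\item The Fourier transform of the conditional error is nonnegative. Hence nothing cancels when we average over $A$, and the lower bound follows, whether or not $\E[A]=K$.
\item Only the bound $\E\|A-K\|^p=O(n^{-p/2})$ and a lower bound on one variance are needed from the network. Both follow by conditioning on one layer at a time.
\end{enumerate}

These steps have antecedents. The first adapts the identity $T^{(k)}(t)=T'(t/k)^k$ behind Yosida's criterion for analytic semigroups \cite[Sections 2.4--2.5]{Pazy}; the same splitting is customary in compound Poisson approximation \cite{Cek16}. The transform of the expansion is computed in \cite[Appendix D]{C26}, where it motivates the definition. Testing against a single Fourier mode is the method of \cite{FHMNP,C26}, to which we add the use of the sign of the remainder. The induction over layers follows the scheme of \cite{BT24,Trev}, except that we take the required regularity from the Gaussian density instead of the activation. No result of these works is assumed below.

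\subsection{Structure of the paper}
Section \ref{sec:setup} defines the network and the expansion, and computes the Fourier transform of the error. Section \ref{sec:main} states the two main theorems and compares them with \cite{C26}. Section \ref{sec:bayes} recovers the application to posterior distributions. The main theorems are proved in Appendices \ref{app:gen} and \ref{app:nn}, and the two moment estimates for the network in Appendix \ref{app:lemmas}.

\section{Technical setup}\label{sec:setup}

\subsection{Notations}
We write $\cN(0,B)$ for the centered Gaussian law with positive semi-definite covariance $B$, and $\phi_B$ for its density when $B$ is invertible. The letter $N$ denotes a standard Gaussian vector and $\phi$ its density, in the dimension given by the context. For a matrix $M$, $\|M\|$ is the Hilbert--Schmidt norm and $M^{\oplus s}$ is the block-diagonal matrix made of $s$ copies of $M$.

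For a finite signed measure $\mu$, let $\|\mu\|_1:=\sup_{|h|\le1}|\int h\,d\mu|$ and $\widehat\mu(\xi):=\int e^{i\langle\xi,u\rangle}\mu(du)$, so that $|\widehat\mu(\xi)|\le\|\mu\|_1$. Integrable functions are identified with measures. For measures of equal total mass we set, as in \cite{C26},
\[
d_{TV}(\mu,\nu):=\sup_{E\text{ Borel}}|\mu(E)-\nu(E)|=\tfrac12\|\mu-\nu\|_1 .
\]

\subsection{Fully connected networks and their conditional covariances}
Fix integers $L,n_0,n_{L+1}\ge1$, constants $C_b\ge0$ and $C_W>0$, and inputs $x^{(1)},\dots,x^{(d)}\in\R^{n_0}\setminus\{0\}$. The network with hidden widths $n_1,\dots,n_L$ and activation $\sigma$ is
\[
z_i^{(1)}(x)=b_i^{(1)}+\sqrt{\frac{C_W}{n_0}}\sum_{j=1}^{n_0}W^{(1)}_{i,j}x_j,\qquad
z_i^{(\ell+1)}(x)=b_i^{(\ell+1)}+\sqrt{\frac{C_W}{n_\ell}}\sum_{j=1}^{n_\ell}W^{(\ell+1)}_{i,j}\sigma\big(z_j^{(\ell)}(x)\big),
\]
where $1\le\ell\le L$ and each layer $\ell$ has $n_\ell$ neurons. We abbreviate $z_i^{(\ell)}:=(z_i^{(\ell)}(x^{(a)}))_{a\le d}\in\R^d$.

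\begin{ass}\label{ass:init}
All weights and biases are independent, with $W^{(\ell)}_{i,j}\sim\cN(0,1)$ and $b_i^{(\ell)}\sim\cN(0,C_b)$.
\end{ass}

\begin{ass}\label{ass:sigma}
The function $\sigma$ is Borel, and $\sup_t(1+|t|)^{-q}|\sigma(t)|<\infty$ for some integer $q\ge1$.
\end{ass}

For $u\in\R^d$ and positive semi-definite $B\in\R^{d\times d}$, put
\[
F(u):=\big(C_b+C_W\sigma(u_a)\sigma(u_b)\big)_{a,b\le d},\qquad \Phi(B):=\E\big[F(B^{1/2}N)\big].
\]
The conditional and limiting covariances are given by $A^{(1)}=K^{(1)}:=\big(C_b+\frac{C_W}{n_0}\langle x^{(a)},x^{(b)}\rangle\big)_{a,b\le d}$ and
\begin{equation}\label{eq:rec}
A^{(\ell+1)}:=\frac1{n_\ell}\sum_{i=1}^{n_\ell}F\big(z_i^{(\ell)}\big),\qquad K^{(\ell+1)}:=\Phi\big(K^{(\ell)}\big).
\end{equation}
Let $\cF_\ell$ be generated by the parameters of the first $\ell$ layers, with $\cF_0$ trivial. Given $\cF_{\ell-1}$, each $z_i^{(\ell)}$ is the same linear function of its own row $(b_i^{(\ell)},W^{(\ell)}_{i,\cdot})$ of independent Gaussian parameters. Computing its covariance, we see that
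\begin{equation}\label{eq:cond}
\text{given $\cF_{\ell-1}$, the vectors $z_1^{(\ell)},\dots,z_{n_\ell}^{(\ell)}$ are i.i.d.\ with law $\cN(0,A^{(\ell)})$.}
\end{equation}

\subsection{The Edgeworth expansion and its Fourier transform}
Let $m,s\ge1$ be integers, and let $A$ be a random positive semi-definite $d\times d$ matrix with $\E\|A\|^{2m-1}<\infty$. Let $Z\in\R^{sd}$ be \emph{conditionally Gaussian} with covariance $A^{\oplus s}$, meaning that its law given $A$ is $\cN(0,A^{\oplus s})$. We denote its law by $P_Z$. Fix a deterministic positive definite $K\in\R^{d\times d}$ and put
\[
Q:=K^{-1/2}(A-K)K^{-1/2},\qquad S:=Q^{\oplus s}.
\]
The Hermite polynomials are defined on $\R$ by $H_j\phi=(-1)^j\phi^{(j)}$.

\begin{defin}[{\cite[Section 2.3]{C26}}]
The \emph{Edgeworth expansion of order $4m-1$} of $Z$ around $K$ is the signed measure $\gamma_m$ with density
\[
x\mapsto\phi_{K^{\oplus s}}(x)\sum_{k=0}^{2m-1}\frac1{2^kk!}\sum_{\alpha\in\{1,\dots,sd\}^{2k}}
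\E\big[S_{\alpha_1,\alpha_2}\cdots S_{\alpha_{2k-1},\alpha_{2k}}\big]\prod_{a=1}^{sd}H_{j_a(\alpha)}(u_a),
\]
where $u=(K^{-1/2})^{\oplus s}x$ and $j_a(\alpha)$ counts the occurrences of $a$ in $\alpha$.
\end{defin}

In \cite{C26} this measure is called $\gamma_{Z,G,m}$, and the sequences $\alpha$ are grouped according to their counts.

We work in the variable $u$, which leaves total variation distances unchanged. The conditional law of $Z$ becomes $\cN(0,I+S)$. Since $\phi(u)\prod_aH_{j_a(\alpha)}(u_a)=\partial_{\alpha_1}\cdots\partial_{\alpha_{2k}}\phi(u)$, the density of $\gamma_m$ becomes $\sum_{k<2m}\E[g_k]$, where
\begin{equation}\label{eq:gk}
g_k:=\frac1{k!}\Big(\frac12\sum_{a,b}S_{a,b}\,\partial_a\partial_b\Big)^k\phi,
\qquad
\widehat g_k(\xi)=\frac1{k!}\Big(-\frac12\langle\xi,S\xi\rangle\Big)^ke^{-|\xi|^2/2}.
\end{equation}
Taking $\xi=0$ shows that $\gamma_m$ has mass one. Therefore
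\begin{equation}\label{eq:rho}
2\,d_{TV}(P_Z,\gamma_m)=\|\E[\rho]\|_1,\qquad\text{where}\quad\rho:=\cN(0,I+S)-\sum_{k<2m}g_k,
\end{equation}
and the Fourier transform of the random signed measure $\rho$ is
\begin{equation}\label{eq:rhohat}
\widehat\rho(\xi)=e^{-|\xi|^2/2}\,R\big(\tfrac12\langle\xi,S\xi\rangle\big),\qquad\text{where}\quad R(x):=e^{-x}-\sum_{k<2m}\frac{(-x)^k}{k!}.
\end{equation}
For $k<2m$, $g_k$ is a finite combination of fixed Schwartz functions with integrable random coefficients. Thus expectations commute with integration against bounded functions.

\section{Our contribution}\label{sec:main}

We begin with general conditionally Gaussian vectors. The proof is in Appendix \ref{app:gen}.

\begin{theorem}\label{th:gen}
Let $Z,A,K$ be as above, let $\lambda$ be the smallest eigenvalue of $K$, and put $\delta:=4\sqrt s\,\|Q\|$. Then
\begin{equation}\label{eq:upper}
d_{TV}(P_Z,\gamma_m)\le\frac32\,\E\big[\min(\delta^{2m},\delta^{2m-1})\big]\le\frac32\Big(\frac{16s}{\lambda^2}\Big)^m\,\E\|A-K\|^{2m}.
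\end{equation}
Moreover, for every $v\in\R^d$, with $X:=\frac12\langle v,(A-K)v\rangle$,
\begin{equation}\label{eq:lower}
d_{TV}(P_Z,\gamma_m)\ge\frac{e^{-\langle v,Kv\rangle/2}}{2\,(2m)!}\;\E\Big[\frac{X^{2m}}{1+|X|}\Big].
\end{equation}
\end{theorem}

\begin{remark}
Since $\E\|A-K\|^{2m}\le(\E\|A-K\|^{4m})^{1/2}$, inequality \eqref{eq:upper} implies the upper bound of \cite[Theorem 1]{C26}, with an explicit constant that does not depend on $d$. Next, let $v$ be the $j$-th basis vector in \eqref{eq:lower}. From $(1+|X|)^{-1}\ge1-|X|$ and $e^{-K_{j,j}/2}\le1$ we get, whenever the moments are finite,
\begin{equation}\label{eq:celli}
2\,d_{TV}(P_Z,\gamma_m)\ge\frac{e^{-K_{j,j}/2}\,\E[(A_{j,j}-K_{j,j})^{2m}]}{2^{2m}(2m)!}-\frac{\E|A_{j,j}-K_{j,j}|^{2m+1}}{2^{2m+1}(2m)!}.
\end{equation}
This is the lower bound of \cite[Theorem 1]{C26}, without the hypothesis $\E[A]=K$ and with a factor $2$ on the left.
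\end{remark}

\begin{remark}
The factor $2$ in \eqref{eq:celli} is a needed correction. The argument of \cite{C26} bounds $\|P_Z-\gamma_m\|_1=2d_{TV}$ from below, and the inequality printed there for $d_{TV}$ itself can fail. To see this, take $d=s=m=1$, $K=4$ and $A=4(1\pm\varepsilon)$ with a fair random sign. The series of Appendix \ref{app:upper} gives $d_{TV}=\frac{\varepsilon^2}{16}\|H_4\phi\|_1+O(\varepsilon^3)$. The positive roots of $H_4$ are $t_\pm=(3\pm\sqrt6)^{1/2}$, and $H_4\phi=-(H_3\phi)'$, so
\[
\|H_4\phi\|_1=4\sqrt6\,\big(t_-\phi(t_-)+t_+\phi(t_+)\big)=2.80\ldots<3 .
\]
The right-hand side of \eqref{eq:celli} equals $2e^{-2}\varepsilon^2-4\varepsilon^3$. As $2e^{-2}>3/16$, it exceeds $d_{TV}$ for small $\varepsilon$. The correction has no effect on the statement for networks.
\end{remark}

We now turn to the network. The proof is in Appendix \ref{app:nn}.

\begin{theorem}\label{th:nn}
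Let Assumptions \ref{ass:init} and \ref{ass:sigma} hold, and let $K^{(2)},\dots,K^{(L+1)}$ be invertible. Fix $m\ge1$ and $\kappa_1,\kappa_2>0$, and suppose that
\begin{equation}\label{eq:widths}
\kappa_1n\le n_1,\dots,n_L\le\kappa_2n
\end{equation}
for an integer $n\ge1$. Put $s:=n_{L+1}$, $Z:=(z_1^{(L+1)},\dots,z_s^{(L+1)})$ and $A:=A^{(L+1)}$, and let $\gamma_m$ be the expansion around $K:=K^{(L+1)}$. Then
\[
d_{TV}(P_Z,\gamma_m)\le\frac{C_1}{n^m}.
\]
If $\sigma^2$ is not almost everywhere constant, then also
\[
d_{TV}(P_Z,\gamma_m)\ge\frac{C_2}{n^m}.
\]
The constants $C_1,C_2\in(0,\infty)$ do not depend on $n,n_1,\dots,n_L$. Both bounds also hold for the expansion around $K:=\E[A]$ whenever it is defined, that is, whenever $\E[A]$ is invertible. This is so for all large $n$.
\end{theorem}

\begin{remark}
The activations allowed in \cite{C26} are continuous and non-constant, and have a polynomially bounded derivative of some order. By integration they satisfy Assumption \ref{ass:sigma}. Their square is not almost everywhere constant, because a continuous function with constant square is constant. Hence Theorem \ref{th:nn} contains \cite[Theorem 3]{C26}, whether the condition $\E[A]=K$ there is read as a hypothesis on $K^{(L+1)}$ or as a choice of reference covariance.
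\end{remark}

\section{Bayesian posterior distributions}\label{sec:bayes}

The posterior estimate \cite[Theorem 4]{C26} follows by the usual normalization argument (cf.\ \cite{Trev,CP25}). Given a bounded Borel likelihood $\cL\ge0$ and a signed measure $\mu$ with $\int\cL\,d\mu\ne0$, write $\mu^{\cL}:=\cL\mu/\int\cL\,d\mu$.

\begin{theorem}
In the setting of Theorem \ref{th:nn} with $K=K^{(L+1)}$, suppose that $\int\cL\,\phi_{K^{\oplus s}}>0$. Then $d_{TV}(P_Z^{\cL},\gamma_m^{\cL})=O(n^{-m})$ as $n\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:geom} and Lemma \ref{lem:up} below, $\|\gamma_m-\phi_{K^{\oplus s}}\|_1\le\sum_{k=1}^{2m-1}\E[\delta^k]\to0$. Together with Theorem \ref{th:nn}, this shows that $a:=\int\cL\,dP_Z$ and $b:=\int\cL\,d\gamma_m$ have the same positive limit. For large $n$,
\[
P_Z^{\cL}-\gamma_m^{\cL}=\frac{\cL\,(P_Z-\gamma_m)}{b}+\frac{b-a}{b}\,P_Z^{\cL},
\]
and each term has norm at most $\|\cL\|_\infty\|P_Z-\gamma_m\|_1/b=O(n^{-m})$.
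\end{proof}

\appendix

\section{Proof of Theorem \ref{th:gen}}\label{app:gen}

\subsection{Proof of the upper bound \eqref{eq:upper}}\label{app:upper}
Fix a value of $A$, and note that $\delta=4\|S\|$. We have $g_1(u)=\frac12(\langle u,Su\rangle-\tr S)\phi(u)$. Diagonalizing $S$ shows that $\langle N,SN\rangle$ has mean $\tr S$ and variance $2\|S\|^2$. By the Cauchy--Schwarz inequality, $\|g_1\|_1\le\|S\|/\sqrt2$.

For $k\ge1$, the dilation $h_k(u):=k^{sd/2}g_1(\sqrt k\,u)$ has the same $L^1$ norm as $g_1$, and
\[
\widehat h_k(\xi)=\widehat g_1\big(\xi/\sqrt k\big)=-\frac1{2k}\langle\xi,S\xi\rangle\,e^{-|\xi|^2/(2k)}.
\]
Raising this to the power $k$ and comparing with \eqref{eq:gk}, we find
\[
g_k=\frac{k^k}{k!}\;\underbrace{h_k*\dots*h_k}_{k\text{ factors}} .
\]
The $L^1$ norm is submultiplicative under convolution, $k^k/k!\le e^k$, and $e/\sqrt2<2$. Hence
\begin{equation}\label{eq:geom}
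\|g_k\|_1\le\big(e\|g_1\|_1\big)^k\le(\delta/2)^k ,
\end{equation}
and this also holds for $k=0$.

If $\delta\le1$, the series $\sum_{k\ge0}g_k$ converges in $L^1$. By \eqref{eq:gk} its Fourier transform is $e^{-\langle\xi,(I+S)\xi\rangle/2}$, so its sum is $\cN(0,I+S)$. Thus
\[
\|\rho\|_1\le\sum_{k\ge2m}(\delta/2)^k\le\delta^{2m}.
\]
If $\delta>1$, the triangle inequality gives
\[
\|\rho\|_1\le1+\sum_{k<2m}(\delta/2)^k\le3\,\delta^{2m-1}.
\]
In both cases $\|\rho\|_1\le3\min(\delta^{2m},\delta^{2m-1})$. Now \eqref{eq:upper} follows from \eqref{eq:rho} and $\|Q\|\le\|A-K\|/\lambda$. \qed

\subsection{Proof of the lower bound \eqref{eq:lower}}
For $0\le t<1$ and $x\in\R$ we have $e^{-tx}\ge e^{-t|x|}\ge(1-t)^{|x|}$. Since $2m$ is even, Taylor's formula gives
\[
R(x)=\frac{x^{2m}}{(2m-1)!}\int_0^1(1-t)^{2m-1}e^{-tx}\,dt
\ \ge\ \frac{x^{2m}}{(2m-1)!\,(2m+|x|)}
\ \ge\ \frac{x^{2m}}{(2m)!\,(1+|x|)} .
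\]
Take $\xi:=(K^{1/2}v,0,\dots,0)\in\R^{sd}$, so that $|\xi|^2=\langle v,Kv\rangle$ and $\frac12\langle\xi,S\xi\rangle=X$. By \eqref{eq:rho} and \eqref{eq:rhohat},
\[
2\,d_{TV}(P_Z,\gamma_m)\ge\E[\widehat\rho(\xi)]=e^{-\langle v,Kv\rangle/2}\,\E[R(X)].
\]
The two displays together give \eqref{eq:lower}. \qed

\section{Proof of Theorem \ref{th:nn}}\label{app:nn}

From now on the hypotheses of Theorem \ref{th:nn} are in force, and $c,C$ denote positive constants independent of $n,n_1,\dots,n_L$. Note that \eqref{eq:widths} allows only finitely many choices of widths for each $n$. By \eqref{eq:cond}, $Z$ is conditionally Gaussian with covariance $A^{\oplus s}$. The two lemmas below are proved in Appendix \ref{app:lemmas}.

\subsection{Upper bound}

\begin{lemma}\label{lem:up}
For every $p\ge1$ there is a constant $C$ such that $\E\|A^{(\ell)}-K^{(\ell)}\|^p\le Cn^{-p/2}$ for $1\le\ell\le L+1$.
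\end{lemma}

In particular $\|\E[A]-K^{(L+1)}\|\le Cn^{-1/2}$, so $\E[A]$ is invertible for large $n$. For either choice of $K$, it follows that the eigenvalues of $K$ stay in a compact subset of $(0,\infty)$, and that for every $p\ge1$
\begin{equation}\label{eq:mom}
\E\|A-K\|^p\le Cn^{-p/2}.
\end{equation}
Inserting \eqref{eq:mom} with $p=2m$ into \eqref{eq:upper} proves the upper bound.

\subsection{Lower bound}

\begin{lemma}\label{lem:low}
If $\sigma^2$ is not almost everywhere constant, then $\Var(A^{(L+1)}_{1,1})\ge c/n$.
\end{lemma}

Let $X:=\frac12(A_{1,1}-K_{1,1})$. By Jensen's inequality and Lemma \ref{lem:low}, $\E[X^{2m}]\ge(\Var X)^m\ge cn^{-m}$. By \eqref{eq:mom}, $\E[X^{2m}(1+|X|)]\le Cn^{-m}$. The Cauchy--Schwarz inequality then yields
\[
\E\Big[\frac{X^{2m}}{1+|X|}\Big]\ge\frac{(\E[X^{2m}])^2}{\E[X^{2m}(1+|X|)]}\ge\frac c{n^m}.
\]
Since $K_{1,1}$ is bounded, \eqref{eq:lower} with $v=(1,0,\dots,0)$ completes the proof. \qed

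\section{Proof of the technical lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:up}}
Assumption \ref{ass:sigma} gives $\|F(u)\|\le C(1+|u|)^{2q}$. Hence, for each $p\ge1$ and all positive semi-definite $B$,
\begin{equation}\label{eq:growth}
\|\Phi(B)\|^p\le\E\|F(B^{1/2}N)\|^p\le C(1+\|B\|)^{qp}.
\end{equation}
On positive definite matrices, $\Phi(B)=\int F(u)\phi_B(u)\,du$ is continuously differentiable, because $\phi_B(u)$ and its gradient in $B$ are bounded by $Ce^{-c|u|^2}$, locally uniformly in $B$. So, for $\ell\ge2$, $\Phi$ is Lipschitz on a ball around $K^{(\ell)}$. Using \eqref{eq:growth} outside that ball, we obtain for all positive semi-definite $B$
\begin{equation}\label{eq:lip}
\|\Phi(B)-\Phi(K^{(\ell)})\|\le C\big(\|B-K^{(\ell)}\|+\|B-K^{(\ell)}\|^q\big).
\end{equation}
We also recall that, for even $p$ and i.i.d.\ centered real variables $Y_1,\dots,Y_r$,
\begin{equation}\label{eq:iid}
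\E\Big[\Big(\frac1r\sum_{i=1}^rY_i\Big)^p\Big]\le C_p\,r^{-p/2}\,\E[Y_1^p].
\end{equation}
Indeed, on expanding the power, a product in which some index occurs exactly once has mean zero. There are at most $C_pr^{p/2}$ other products, and each has mean at most $\E[Y_1^p]$ by H\"older's inequality.

It suffices to prove the lemma for even $p$. We use induction on $\ell$, for all even $p$ at once. The case $\ell=1$ holds because $A^{(1)}=K^{(1)}$. By \eqref{eq:rec},
\[
A^{(\ell+1)}-K^{(\ell+1)}=\frac1{n_\ell}\sum_{i=1}^{n_\ell}\Big(F(z_i^{(\ell)})-\Phi(A^{(\ell)})\Big)+\Big(\Phi(A^{(\ell)})-\Phi(K^{(\ell)})\Big).
\]
By \eqref{eq:cond}, the summands in the first term are i.i.d.\ and centered given $\cF_{\ell-1}$. Apply \eqref{eq:iid} conditionally to each entry, and then \eqref{eq:growth}. The $p$-th moment of the norm of this term is at most $Cn^{-p/2}\,\E[(1+\|A^{(\ell)}\|)^{qp}]$, and the last expectation is bounded by the induction hypothesis. The second term vanishes if $\ell=1$. If $\ell\ge2$, the $p$-th moment of its norm is at most $Cn^{-p/2}$, by \eqref{eq:lip} and the induction hypothesis with exponents $p$ and $qp$. \qed

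\subsection{Proof of Lemma \ref{lem:low}}
For $a\ge0$ put $w(a):=\Var\big(C_W\sigma(\sqrt a\,N)^2\big)$, with $N$ real. On $(0,\infty)$ the function $w$ is continuous, for the same reason as $\Phi$. It is strictly positive there, because $\sigma^2$ is not almost everywhere constant. By \eqref{eq:rec} and \eqref{eq:cond},
\begin{equation}\label{eq:var}
\Var\big(A^{(\ell+1)}_{1,1}\big)\ge\E\Big[\Var\big(A^{(\ell+1)}_{1,1}\,\big|\,\cF_{\ell-1}\big)\Big]=\frac1{n_\ell}\,\E\big[w(A^{(\ell)}_{1,1})\big].
\end{equation}
Since $n_L\le\kappa_2n$, it remains to bound $\E[w(A^{(L)}_{1,1})]$ away from zero. By Lemma \ref{lem:up}, $A^{(L)}_{1,1}\to K^{(L)}_{1,1}>0$ in probability as $n\to\infty$, uniformly over the widths in \eqref{eq:widths}. Hence $\E[w(A^{(L)}_{1,1})]\ge\frac12w(K^{(L)}_{1,1})$ for large $n$.

Only finitely many choices of widths are left, so it is enough to check that $\E[w(A^{(L)}_{1,1})]>0$ for each of them. We have $A^{(1)}_{1,1}>0$ because $x^{(1)}\ne0$. If $\mathbb P(A^{(\ell)}_{1,1}>0)>0$, then by \eqref{eq:var} the nonnegative variable $A^{(\ell+1)}_{1,1}$ has positive variance, so $\mathbb P(A^{(\ell+1)}_{1,1}>0)>0$. By induction $\mathbb P(A^{(L)}_{1,1}>0)>0$, which gives the claim. \qed

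\end{document}
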